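\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\newcommand{\eqn}[1]{Eq.~(\ref{#1})}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\ra}{\rightarrow}
\newcommand{\twoB}{\mathcal{B}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newtheorem{result}{Result}

\begin{document}

\title{{\bf A short derivation of the phase diagram\\ for the Lego discrepancy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Lego discrepancy, or $\chi^2$-statistic, of $N$ independent points in
$M$ bins, we show by an elementary recursion that the characteristic function
of the standardized variable is, at each fixed argument, within
$\Ord(M^{-1/4}+N^{-1})$ of that of an explicit compound Poisson distribution,
whatever the sizes of the bins. This gives the phase diagram of van Hameren and
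Kleiss under their assumptions, namely power laws for $N$ and for the spread of
the bin sizes, and bounds on the inverse powers of these sizes. The Gaussian
and Poisson limits hold in distribution and for all moments. In the region
where the generating function has no limit, the high moments diverge.
\end{abstract}

\section{Introduction}
The Lego discrepancy measures the non-uniformity of $N$ points by counting them
in $M$ bins, and coincides with the $\chi^2$-statistic of the counts. For
random points, its distribution was studied in \cite{hkh} with $N$ sent to
infinity first. In \cite{hk}, van Hameren and Kleiss let $M$ and $N$ grow
together and, by power counting of Feynman diagrams, arrived at a phase diagram
for the standardized variable. It is drawn in terms of two exponents: $\al$ for
the growth of $N$ with $M$, and $\ga$ for the inequality of the bins. It has a
Gaussian region, a region where the generating function has no limit, and a
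critical line that carries a Poisson limit and others.

In statistics, Gaussian limits with a growing number of bins go back to
\cite{tum,steck,holst,morris}, and the Poisson limit for equal bins to
\cite{steck}; see also \cite{medv}, and \cite{daly} for error bounds. The
simplest treatment that we know, and the closest to ours, is by Rempa{\l}a and
Weso{\l}owski \cite{rw}. They prove convergence in distribution when the
diagonal part of the statistic is negligible, which in the phase diagram means
$\ga-\al<1$. They use two separate arguments: one checks the conditions of the
martingale central limit theorem, the other those of a conditional Poisson
limit theorem \cite{bks}. They also observe that the case $\ga-\al>1$ reduces
to a sum of independent variables, and that the case of comparable diagonal and
off-diagonal parts calls for another approach. General limit theorems for
statistics that are sums over pairs, with Gaussian and with other infinitely
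divisible limits, are given in \cite{jj}.

In this paper, one estimate replaces these separate arguments. The discrepancy
is a sum of $N$ one-point terms and $\binom N2$ two-point terms. We show that,
for large $M$ and $N$ and for {\em any} bin sizes, its characteristic function
is close to the one obtained by making all terms independent and their numbers
Poisson distributed. The proof adds the points one at a time and needs little
more than the Cauchy--Schwarz inequality. No martingale limit theorem is used,
and no case distinction is made. The idea of such an accompanying distribution
is classical for independent summands, and the first step of our proof is the
usual one for martingales (cf.\ \cite{be}). The second step, a recursion for
the conditional characteristic function itself, is what makes the proof short.
We have not found it, or the resulting uniform bound, in the literature.

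First we prove this estimate. Because \cite{hk} works with the Taylor
coefficients of the generating function, we then show how to pass to moments,
using one standard inequality. After that we state the phase diagram, under the
assumptions of \cite{hk}, and read it off. It turns out that the extra
condition under which \cite{hk} finds the Poisson limit is needed only for the
second moment of the inverse bin sizes. We do not treat the expansion in $M/N$
that \cite{hk} also contains.

\section{The discrepancy as a martingale}
Let $M,N\geq2$, and let the bins have measures $w_1,\ldots,w_M>0$ with sum one.
The bin numbers $X_1,\ldots,X_N$ of the points are independent and equal to $n$
with probability $w_n$; by $X$ and $X'$ we denote two more independent copies.
The discrepancy is
\begin{equation}
   D_N \;=\; \frac1N\sum_{j,k=1}^N\twoB_{X_j,X_k}\;\;,\qquad
   \twoB_{n,m} \;=\; \frac{\delta_{n,m}}{w_n}-1 \;\;.
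\end{equation}
The matrix $\twoB$ is symmetric, and direct calculation gives
\begin{equation}
   \sum_mw_m\twoB_{n,m}=0\;\;,\qquad
   \sum_mw_m|\twoB_{n,m}|\leq2\;\;,\qquad
   \sum_mw_m\twoB_{n,m}\twoB_{m,l}=\twoB_{n,l}\;\;.
\label{EqB}
\end{equation}
We put
\begin{equation}
   M_p=\sum_nw_n^{1-p}\;\;,\qquad
   V=2(M-1)\Big(1-\frac1N\Big)+\frac{M_2-M^2}{N}\;\;,\qquad
   \theta=\frac{2}{N\sqrt V}\;\;.
\end{equation}
Since $M_2-M^2$ is the variance of $1/w_X$, we have $V\geq M-1\geq M/2$. With
\begin{equation}
   a(n)=\frac\theta2\Big(\frac1{w_n}-M\Big)\;\;,\qquad
   b(n,m)=\theta\,\twoB_{n,m}\;\;,\qquad
   S_k=\sum_{j\leq k}a(X_j)+\sum_{j<l\leq k}b(X_j,X_l)\;\;,
\end{equation}
the standardized variable is
\begin{equation}
   \hat D \;=\; \frac{D_N-(M-1)}{\sqrt V} \;=\; S_N\;\;.
\end{equation}
Its terms are uncorrelated copies of the centered variables $A=a(X)$ and
$W=b(X,X')$. We have $\E A^2=\theta^2(M_2-M^2)/4$ and $\E W^2=\theta^2(M-1)$, so
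\begin{equation}
   \E\hat D^2 \;=\; N\,\E A^2+\binom N2\E W^2 \;=\; 1\;\;.
\label{EqNorm}
\end{equation}

Adding a point changes $S_k$ by
\begin{equation}
   S_{k+1}-S_k=u_k(X_{k+1})\;\;,\qquad
   u_k(n)=a(n)+\sum_{j\leq k}b(X_j,n)\;\;.
\end{equation}
Because $\sum_nw_nu_k(n)=0$, the sequence $S_0=0,S_1,\ldots,S_N$ is a
martingale, as in \cite{rw}. By \eqn{EqNorm}, the variances of its increments
satisfy
\begin{equation}
   s_k^2=\E\sum_nw_nu_k(n)^2=\E A^2+k\,\E W^2\leq\frac2N\;\;,\qquad
   \sum_{k=0}^{N-1}s_k^2=1\;\;.
\label{Eqs}
\end{equation}

\section{Assumptions and notation}
In all limits, $M\ra\infty$, and $N$ and the $w_n$ depend on $M$. As in
\cite{hk}, $f_1\asymp f_2$ means that $f_1/f_2$ has a limit in $(0,\infty)$.
The phase diagram concerns sequences with
\begin{gather}
   M_p=\Ord(M^p)\quad\textrm{for every integer $p\geq1$}\;\;,\label{EqH1}\\
   N\asymp M^\al\;\;,\qquad M_2-M^2\asymp M^\ga\;\;,\qquad
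   \al>0\;\;,\quad 0\leq\ga\leq2\;\;.\label{EqH2}
\end{gather}
These are the assumptions of \cite{hk}, except that we do not need $M_p/M^p$ to
converge. For $\ga=0$ we also admit $M_2-M^2=\Ord(1)$, so that equal bins are
included.

The generating function is $\hat G(\xi)=\E e^{\xi\hat D}$. We say that $\hat D$
converges {\em in both senses} to a distribution if it converges in
distribution and, in addition, every Taylor coefficient of $\hat G$ at $\xi=0$
converges to that of the limit. The latter is convergence of all moments or,
equivalently, of all cumulants $\kappa_p(\hat D)$, and it is the sense in which
the diagrams of \cite{hk} are summed. Appendix A explains why pointwise
convergence for real $\xi$ is not an option.

Finally, we write $\|\cdot\|_p$ for the $L^p$-norm, and
\begin{equation}
   K(x)=e^{ix}-1-ix\;\;,\qquad\textrm{so that}\qquad
   \operatorname{Re}K(x)\leq0\;\;,\quad
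   |K(x)|\leq\min\big(\tfrac12x^2,2|x|\big)\leq|x|^{3/2}
\end{equation}
for real $x$.

\section{The generating function}
Let $Z$ be the sum of a Poisson number, with mean $N$, of copies of $A$ and a
Poisson number, with mean $\binom N2$, of copies of $W$, all independent. Its
characteristic function is $e^{\Psi(t)}$, where
\begin{equation}
   \Psi(t) \;=\; N\,\E K(tA)+\binom N2\E K(tW)\;\;,
\end{equation}
and its $p$-th cumulant is $N\,\E A^p+\binom N2\E W^p$. In this section we
compare $\hat D$ with $Z$.

\subsection{Imaginary arguments}
\begin{result}\label{ResChar}
For all $M,N\geq2$, all bin sizes and all real $t$,
\[
   \big|\hat G(it)-e^{\Psi(t)}\big| \;\leq\;
   \frac{4|t|^{3/2}(1+|t|)}{V^{1/4}}+\frac{2t^2}{V^{1/2}}+\frac{t^4}{2N}\;\;.
\]
\end{result}
To prove this, put
\[
   \phi_k=\E e^{itS_k}\;\;,\qquad
   F_k=\sum_nw_nK(tu_k(n))\;\;,\qquad
   f_k=\E K(tA)+k\,\E K(tW)\;\;.
\]
Averaging over $X_{k+1}$ gives $\phi_{k+1}=\E[e^{itS_k}(1+F_k)]$. Since
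$\operatorname{Re}f_k\leq0$, we have $|e^{f_k}|\leq1$ and
$|e^{f_k}-1-f_k|\leq\frac12|f_k|^2$, while $|f_k|\leq t^2/N$ by \eqn{Eqs}. Hence
$|\phi_{k+1}-e^{f_k}\phi_k|\leq\E|F_k-f_k|+t^4/(2N^2)$. The $f_k$ with
$0\leq k<N$ add up to $\Psi(t)$, so iteration yields
\begin{equation}
   \big|\hat G(it)-e^{\Psi(t)}\big| \;\leq\;
   N\max_{k<N}\E|F_k-f_k|+\frac{t^4}{2N}\;\;.
\label{EqStep1}
\end{equation}

We estimate $F_k-f_k$ by adding the points one at a time once more, starting
from $F_0=f_0$. Apply the identity
\[
   K(x+y)-K(x) \;=\; K(y)+iy\,(e^{ix}-1)+(e^{ix}-1)K(y)
\]
to $x=tu_j(n)$ and $y=tb(X_{j+1},n)$, and sum over $n$ with weights $w_n$. With
$e_j(n)=e^{itu_j(n)}-1$, this gives $F_k-f_k=\sum_{j=0}^{k-1}(P_j+Q_j+R_j)$,
where
\begin{align*}
   P_j \;&=\; \sum_nw_nK(tb(X_{j+1},n))-\E K(tW)\;\;,\\
   Q_j \;&=\; it\theta\Big(e_j(X_{j+1})-\sum_nw_ne_j(n)\Big)\;\;,\\
   R_j \;&=\; \sum_nw_ne_j(n)K(tb(X_{j+1},n))\;\;.
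\end{align*}
The first and the third term are both controlled by
$\rho(m)=\sum_nw_n|K(tb(m,n))|$. From $|K(x)|\leq|x|^{3/2}$, the
Cauchy--Schwarz inequality and \eqn{EqB} we get
\[
   \rho(m)^2 \;\leq\; |t|^3\sum_nw_n|b(m,n)|\;\sum_nw_nb(m,n)^2
   \;\leq\; 2\theta|t|^3\sum_nw_nb(m,n)^2\;\;.
\]
Since $\E W^2\leq4/N^2$ by \eqn{EqNorm}, it follows that
\[
   \|\rho(X)\|_2 \;\leq\; r \;=\; 4|t|^{3/2}N^{-3/2}V^{-1/4}\;\;.
\]
Now we use $|e_j(n)|\leq|tu_j(n)|$ and \eqn{Eqs}.
\begin{itemize}
\item The $P_j$ are independent and centered, with $\E|P_j|^2\leq r^2$. So
      $\E|\sum P_j|\leq\sqrt N\,r$.
\item The $Q_j$ are martingale differences, with
      $\E|Q_j|^2\leq t^4\theta^2s_j^2$. So $\E|\sum Q_j|\leq t^2\theta$.
\item Averaging over $X_{j+1}$ and using the symmetry of $b$, we find\\
      $\E|R_j|\leq\E\sum_nw_n|tu_j(n)|\,\rho(n)\leq|t|s_jr$. So
      $\E|\sum R_j|\leq|t|\sqrt N\,r$.
\end{itemize}
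Thus $\E|F_k-f_k|\leq(1+|t|)\sqrt N\,r+t^2\theta$, and \eqn{EqStep1} becomes
Result~\ref{ResChar}.

\subsection{Taylor coefficients}
For $p\geq2$ we define
\begin{equation}
   \Lambda_p \;=\; N\,\E|A|^p+\binom N2\E|W|^p\;\;.
\end{equation}
Because $\Lambda_2=1$, H\"older's inequality shows that $\Lambda_p^{1/(p-2)}$ is
non-decreasing in $p>2$.

\begin{result}\label{ResMom}
Let $M,N\ra\infty$, assume \eqn{EqH1}, and let $\Lambda_p$ be bounded for every
even $p$. Then all moments of $\hat D$ are bounded and, for every integer
$p\geq2$,
\[
   \kappa_p(\hat D) \;=\; N\,\E A^p+\binom N2\E W^p+o(1)\;\;.
\]
\end{result}
We use the Burkholder--Rosenthal inequality \cite[Theorem 21.1]{burk}: if the
$d_k$ are martingale differences for a filtration $(\mathcal F_k)$, and
$p\geq2$, then
\begin{equation}
   \E\Big|\sum_kd_k\Big|^p \;\leq\;
   C_p\,\E\Big(\sum_k\E[d_k^2\,|\,\mathcal F_{k-1}]\Big)^{p/2}
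   +C_p\sum_k\E|d_k|^p\;\;,
\label{EqBR}
\end{equation}
where $C_p$ depends on $p$ only. Let $p$ be even. \eqn{EqBR} shows at once that
$\|\sum_ka(X_k)\|_p$ is bounded. The rest of $\hat D$ is the sum of the
martingale differences $d_{k+1}=\sum_{j\leq k}b(X_j,X_{k+1})$, which we
estimate as in \cite{rw}. Given $X_{k+1}=n$, the terms of $d_{k+1}$ are
independent and centered, with variance at most $\theta^2/w_n$. By \eqn{EqBR},
\eqn{EqH1} and $N\theta^2M\leq8/N$,
\[
   \sum_k\E|d_k|^p \;\leq\; C_pN(N\theta^2)^{p/2}M_{p/2}+C_p\Lambda_p
   \;=\;\Ord(1)\;\;.
\]
Furthermore, \eqn{EqB} and $b(n,n)=2a(n)+\theta(M-1)$ give
\[
   \E[d_{k+1}^2\,|\,X_1,\ldots,X_k]
   \;=\; \theta\sum_{j,l\leq k}b(X_j,X_l)
   \;=\; k\,\E W^2+2\theta S_k\;\;.
\]
Since $\|S_k\|_{p/2}\leq\|\hat D\|_p$ and $N\theta\leq2$, the sum of these over
$k<N$ has $L^{p/2}$-norm at most $1+4\|\hat D\|_p$. So \eqn{EqBR} yields
$\|\hat D\|_p=\Ord(1+\|\hat D\|_p^{1/2})$, and $\|\hat D\|_p$ is bounded.

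The moments of $Z$ are bounded too, because its cumulants are. Every
subsequence therefore has a further subsequence along which $\hat D$ and $Z$
converge in distribution and with all moments. By Result~\ref{ResChar} the two
limits coincide, and this proves Result~\ref{ResMom}.

\section{The phase diagram}
From now on we assume Eqs.~(\ref{EqH1}) and (\ref{EqH2}). The scale of a single
term of $\hat D$ is
\begin{equation}
   \ep \;=\; \frac{M}{N\sqrt V}\;\;.
\end{equation}
Since $V\asymp M^{\max(1,\ga-\al)}$, we have
\begin{equation}
   \ep\asymp M^\beta\;\;,\qquad
   \beta=\min\Big(\frac12-\al\,,\;1-\frac{\al+\ga}2\Big)\;\;.
\end{equation}
The regions $\bs T$ and $\bs U$ of \cite{hk} are exactly the sets where
$\beta>0$ and $\beta<0$. The critical line $\bs\ell$ is the set where
$\beta=0$, that is, $\al=\min(\frac12,2-\ga)$.
\begin{center}
\begin{picture}(170,155)(-20,-18)
\put(0,0){\vector(1,0){140}}
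\put(0,0){\line(0,1){120}}
\put(0,120){\line(1,0){135}}
\put(0,90){\line(1,0){3}}
\thicklines
\put(30,0){\line(0,1){90}}
\put(30,90){\line(-1,1){30}}
\put(-10,-10){$0$}
\put(27,-14){$\frac12$}
\put(132,-12){$\al$}
\put(-12,87){$\frac32$}
\put(-11,117){$2$}
\put(-14,45){$\ga$}
\put(10,50){$\bs T$}
\put(80,70){$\bs U$}
\put(34,30){$\bs\ell$}
\end{picture}
\end{center}
On $\bs\ell$ we will use the limits
\begin{equation}
   \la=\lim2\ep\in(0,\infty)\;\;,\qquad \nu=\lim\frac{N^2}{2M}\in[0,\infty)\;\;.
\end{equation}
We state the phase diagram here and derive it in the next section.

\begin{result}\label{ResMain}
Assume Eqs.~(\ref{EqH1}) and (\ref{EqH2}).
\begin{enumerate}
\item[(a)] In $\bs U$, the variable $\hat D$ converges in both senses to the
standard Gaussian distribution.
\item[(b)] In $\bs T$, the Taylor series of $\hat G$ has no limit:
$\E\hat D^p\ra\infty$ for every even $p>2/\beta$.
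\item[(c)] On $\bs\ell$,
\begin{equation}
   \hat G(it) \;=\; \exp\big(\nu K(\la t)+N\,\E K(tA)\big)+o(1)
\label{EqLine}
\end{equation}
for every real $t$. If, moreover, the limits
\[
   c_p=\lim N\sum_{j=0}^p\binom pj(-1)^{p-j}\frac{M_j}{M^j}\;\;,\qquad p\geq2\;\;,
\]
all exist and are finite, then $\kappa_p(\hat D)\ra\nu\la^p+(\la/2)^pc_p$ for
every $p\geq2$.
\item[(d)] On the part of $\bs\ell$ with $\ga<\frac32$, we have
$\la=\lim\sqrt{2M}/N$, and $\hat D$ converges in both senses to
$\la\Pi-1/\la$, where $\Pi$ is Poisson distributed with mean $1/\la^2$. The
logarithm of the generating function of this limit is
\[
   \frac1{\la^2}\big(e^{\la\xi}-1-\la\xi\big)\;\;.
\]
\item[(e)] At each point of $\bs\ell$ with $\ga\geq\frac32$, and for any given
positive limits of $N/M^\al$ and $(M_2-M^2)/M^\ga$, a continuum of different
distributions occur as limits in both senses. They are distinguished by the
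behavior of $M_3$.
\end{enumerate}
\end{result}
In \cite{hk}, the Poisson limit is obtained under the condition
$M_p-M^p=o(M^{p-1/2})$ for all $p$. For $p=2$ this condition says that
$\ga<\frac32$, so (d) contains that result.

\section{Derivation of the phase diagram}
We put $Y=1/(Mw_X)$. Then $\E Y=1$ and $\E Y^p=M_p/M^p=\Ord(1)$, and
\begin{equation}
   A=\ep(Y-1)\;\;,\qquad \E(Y-1)^2=\frac{M_2-M^2}{M^2}=\Ord(M^{\ga-2})\;\;.
\label{EqA}
\end{equation}
Given $X$, the event $X'=X$ has probability $1/(MY)$. Hence, for any function
$f$,
\begin{equation}
   \E f(W) \;=\; \frac1M\,\E\Big[\frac{f(2\ep(Y-1/M))}{Y}\Big]
   +\mathsf P[X\neq X']\,f(-\theta)\;\;.
\label{EqW}
\end{equation}
We have $0\leq Y-1/M\leq Y$, as well as $N^2\ep^2/M=M/V\leq2$,
$N^2\theta^2=4/V$ and $\theta\leq\ep$. So Eqs.~(\ref{EqA}) and (\ref{EqW}) give
\begin{equation}
   N\,\E|A|^p=\Ord(N\ep^p)\;\;,\qquad \binom N2\E|W|^p=\Ord(\ep^{p-2})\;\;,
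   \qquad p\geq2\;\;.
\label{EqLam}
\end{equation}

\subsection{$\bs{\beta<0}$}
Here $\ep$ decreases as a power of $M$, so $\Lambda_p\ra0$ for all large $p$ by
\eqn{EqLam}. By the monotonicity of $\Lambda_p^{1/(p-2)}$, this holds for every
$p>2$. In particular,
\[
   \big|\Psi(t)+\tfrac12t^2\big| \;\leq\; \tfrac16|t|^3\Lambda_3 \;\ra\;0\;\;.
\]
Result~\ref{ResChar} gives $\hat G(it)\ra e^{-t^2/2}$, and Result~\ref{ResMom}
gives $\kappa_p(\hat D)\ra0$ for $p\geq3$. This is (a).

\subsection{$\bs{\beta>0}$}
Let $n$ be a smallest bin, so that $Mw_n\leq1$. Then $a(n)\geq0$ and
$b(n,n)\geq\theta/(2w_n)=\ep/(Mw_n)$. The event $X_1=X_2=n$ has probability
$w_n^2$, and $S_k$ is a martingale. Therefore, for even $p\geq2$,
\[
   \E\hat D^p \;\geq\; \E S_2^p \;\geq\; w_n^2\Big(\frac{\ep}{Mw_n}\Big)^p
   \;\geq\; \frac{\ep^p}{M^2} \;\asymp\; M^{p\beta-2}\;\;.
\]
This is (b).

\subsection{$\bs{\beta=0}$}
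Here $\ga\leq2-\al<2$, so $Y\ra1$ in probability by \eqn{EqA}. Take
$f(x)=K(tx)$ or $f(x)=x^p$ with $p\geq2$ in \eqn{EqW}. The expression in
brackets tends to $f(\la)$ in probability. It is $\Ord(1)$ for the first choice
of $f$ and $\Ord(Y^{p-1})$ for the second, so it is uniformly integrable. Also
$N^2f(-\theta)=\Ord(1/V)\ra0$. Hence
\begin{equation}
   \binom N2\E f(W) \;\ra\; \nu f(\la)\;\;.
\label{EqPair}
\end{equation}
Together with Result~\ref{ResChar}, this gives \eqn{EqLine}. By the binomial
formula, $c_p=\lim N\,\E(Y-1)^p$. If these limits are finite, then $\Lambda_p$
is bounded for even $p$, and Result~\ref{ResMom} and \eqn{EqPair} give the rest
of (c).

\subsubsection{$\bs{\ga<\frac32}$}
In this case $\al=\frac12$ and $V/(2M)\ra1$, so that $\la=\lim\sqrt{2M}/N$ and
$\nu=1/\la^2$. For $p\geq2$ and $0<s<1$, H\"older's inequality and \eqn{EqA}
give
\[
   N\,\E|Y-1|^p \;\leq\;
   N\big(\E(Y-1)^2\big)^{1-s}\big(\E|Y-1|^{2+(p-2)/s}\big)^{s}
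   \;=\; \Ord\big(M^{\frac12-(2-\ga)(1-s)}\big)\;\;.
\]
For small $s$ the exponent is negative. So all $c_p$ vanish, and
$|N\,\E K(tA)|\leq\frac12t^2N\,\E A^2\ra0$. Now (c) states that
$\hat G(it)\ra\exp(K(\la t)/\la^2)$ and $\kappa_p(\hat D)\ra\la^{p-2}$. These
are the characteristic function and the cumulants of $\la\Pi-1/\la$, which
proves (d).

\subsubsection{$\bs{\ga\geq\frac32}$}
In this case $\al+\ga=2$. Let $N/M^\al\ra c>0$, let $c'>0$ be the prescribed
limit of $(M_2-M^2)/M^\ga$, and choose $0<\eta<1$. For large $M$, take $q$ bins
of measure $(1+\eta)/M$, another $q$ of measure $(1-\eta)/M$, and all others of
measure $1/M$, where
\[
   q \;=\; \Big\lfloor c'M^{\ga-1}\,\frac{1-\eta^2}{2\eta^2}\Big\rfloor\;\;.
\]
Then $q\ra\infty$, $q/M\ra0$ and $M_p/M^p\ra1$ for all $p$. Moreover,
$M_2-M^2=2qM\eta^2/(1-\eta^2)$ has the prescribed behavior, so $\la$ and $\nu$
do not depend on $\eta$.

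The variable $Y-1$ equals $\mp\eta/(1\pm\eta)$ with probability
$q(1\pm\eta)/M$, and vanishes otherwise. Since $Nq/M$ converges, so do
$N\,\E K(tA)$ and all $N\,\E(Y-1)^p$. By (c), $\hat D$ converges in both senses.
From the two values of $Y-1$ we find
\[
   c_2=cc'\;\;,\qquad c_3=cc'\,\frac{2\eta^2}{1-\eta^2}\;\;.
\]
So the third cumulant of the limit increases strictly with $\eta$, which proves
(e).

\section{Conclusions}
We have compared the standardized Lego discrepancy with the compound Poisson
variable $Z$ built from its one-point and two-point terms. Their characteristic
functions agree asymptotically whenever $M,N\ra\infty$, with no condition on
the bins. Under Eqs.~(\ref{EqH1}) and (\ref{EqH2}), the phase diagram of
\cite{hk} is then decided by the scale $\ep$ of the jumps of $Z$. The limit is
Gaussian if $\ep\ra0$, and the high moments diverge if $\ep\ra\infty$. On the
critical line the jumps survive. For $\ga<\frac32$ only those from pairs of
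points in a common bin remain, and they give the Poisson limit. For
$\ga\geq\frac32$, single points in bins of exceptional size can contribute
jumps, and the limit depends on the finer behavior of the bin sizes.

\section*{Appendix A}
We assume Eqs.~(\ref{EqH1}) and (\ref{EqH2}), and show that two other readings
of the phase diagram are false. Nothing above depends on this appendix.

Firstly, the limits cannot be meant pointwise for real $\xi>0$. Let
$w\leq1/M$ be the smallest measure. With probability $w^N$ all points fall in a
given bin of that measure, and then $D_N-(M-1)\geq(N-1)(1/w-1)\geq N/(4w)$. So
\[
   \log\hat G(\xi) \;\geq\; N\Big(\frac{\xi}{4w\sqrt V}-\log\frac1w\Big)\;\;.
\]
Since $\sqrt V=\Ord(M^\tau)=\Ord(w^{-\tau})$ for some $\tau<1$, the right-hand
side tends to infinity, even in $\bs U$.

Secondly, the absence of a limit in $\bs T$ is a statement about the Taylor
coefficients, as in (b), and not about convergence in distribution. In $\bs T$
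we have $\al<\frac12$, so by \eqn{EqB}
\[
   \binom N2\E|K(tW)| \;\leq\; 2|t|N^2\theta \;=\; \frac{4|t|N}{\sqrt V}
   \;\ra\;0\;\;.
\]
If also $\ga-\al<1$, then $N\,\E A^2\ra0$, and Result~\ref{ResChar} shows that
$\hat D\ra0$ in probability although its variance is one. This degenerate limit
is known from \cite{steck,rw}.

\end{document}
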